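# Optimizing Age of Information with One Bit per Reception: Guarantees and Limits for Large Networks with Aperiodic Renewal Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a base station (BS) that polls $N$ renewal sources over $K$ channels and forwards their packets over lossy links. The BS cannot read timestamps and receives no feedback. All it learns about a packet is whether it has received that packet before. Zhao and Kadota showed that such a BS can keep the weighted Age of Information (AoI) within a factor $3+\sigma^2$ of optimal, where $\sigma$ bounds the coefficient of variation of the inter-generation periods.

We ask how far this factor can be lowered against a scheduler that knows all timestamps and past outcomes. We assume bounded, aperiodic inter-generation periods. We allow an additive term, which is negligible as $N/K\to\infty$ when weights and reliabilities stay comparable. With forwarding reliability $p$, the best factor for policies that ignore repetitions is exactly $3-p$. With repetitions, it is at most $2.85$ for every $p$ and $\sigma$. As $\sigma\to0$, it converges to an explicit constant $C(p)$. The excess over $C(p)$ is $O(\sqrt\sigma)$, and for $p=1$ it is $\Theta(\sqrt\sigma)$.

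## I. Introduction

The AoI at a destination is the time since the generation of the newest packet it holds. To keep it small, a scheduler would like to know when packets are generated and which ones are delivered. In the feedback-free model of Zhao and Kadota [1], it knows neither. Each reception at the BS reveals one *repeat bit*, which says whether the packet is new to the BS.

**Challenge.** The Max-Weight Policy of [1] estimates ages from the repeat bits. Its guarantee, however, comes from a comparison with a randomized policy that never looks at them. The resulting ratio is $3$ plus a weighted mean of squared coefficients of variation. This leaves open whether the bits improve the worst case at all, and what loss is unavoidable.

**Main Contributions.** Let $J^*$ be the optimal Expected Weighted Sum AoI (EWSAoI) with full causal information. Let $B=\frac1N\sum_i\alpha_i/p_i^S$, where $\alpha_i$ is the weight and $p_i^S$ the uplink reliability of source $i$. Consider all networks with forwarding reliability $p$ whose inter-generation periods are bounded, are aperiodic, and have coefficients of variation at most $\sigma\in(0,\infty]$.

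Define $\rho^*(p,\sigma)$ as the infimum of the $\rho$ for which, with some $c=c(\rho,p,\sigma)$, each of these networks has a feedback-free policy satisfying
$$J\le\rho J^*+cB. \tag{1}$$
Let $\psi_p$ be the piecewise-linear interpolation of $(1-p)^k$, $k=0,1,\dots$, with $0^0=1$, and put
$$C(p)=1+2\sum_{j\ge1}\psi_p(j/p).$$
For example, $C(1)=1$, $C(0.8)\approx1.375$, $C(0.5)=5/3$, and $C(p)\to\frac{e+1}{e-1}$ as $p\to0$. We prove the following.

- For policies that ignore the repeat bits, the corresponding infimum is exactly $3-p$, however small $\sigma>0$ is (Theorems 5 and 6). No comparison with such a policy can give a universal factor below $3$.
- A counter-based use of the bits gives $\rho^*(p,\sigma)\le2.85$ for all $p$ and $\sigma$ (Theorem 6).
- For an absolute constant $c_0$, we have $C(p)\le\rho^*(p,\sigma)\le C(p)+c_0\sqrt\sigma$ (Theorems 5 and 7).
- At $p=1$ the square root is necessary: $\rho^*(1,\sigma)=1+\Theta(\sqrt\sigma)$ as $\sigma\to0$. The lower bounds hold for each fixed $K$.

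**Related Work.** Kadota and Modiano [2] proved a factor $4$ for Bernoulli arrivals. Saurav and Vaze [3] obtained $\max\{4,3+\sigma^2\}$ for observed renewal arrivals in continuous time. Liu et al. [4] treated hidden timestamps under Bernoulli traffic.

The factor $2-p$ separating uniform updating without feedback from updating with feedback appears in Feng and Yang [5]. Zhu et al. [6] gave a multi-source lower bound of this kind for generate-at-will traffic. For observed Bernoulli arrivals, their guarantee again comes from a randomized policy. Our constant $3-p$ is the known $2-p$ plus the contribution of system time. Random access and finite transmission budgets are considered in [7] and [8]. We know of no earlier factor below $3$ for general hidden renewal traffic.

We borrow the decoupling of sources through an average constraint from restless bandits [9], [10], and evenly spread integer sequences from Hajek [11]. One-bit change observations also arise in web crawling [12].

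Sec. II describes the model and Sec. III derives lower bounds. Sec. IV turns single-source rules into network policies. Secs. V and VI develop our two policies, and Sec. VII concludes.

## II. Network Model

Time is slotted. Source $i$ generates a packet in slot 1 and then after i.i.d. *gaps* distributed as $X_i$, independently of the other sources. Gaps are bounded, as in [1], but none of our constants depends on the bound. We also assume *aperiodicity*: the support of $X_i$ has greatest common divisor 1. Write $P_i=\mathbb EX_i$ and $\sigma_i^2=\operatorname{Var}(X_i)/P_i^2$.

A source keeps only its newest packet, whose age in slot $t$ is $z_i(t)$. By aperiodicity, $z_i(t)$ converges in law to $Z_i$, where $\Pr(Z_i=k)=\Pr(X_i>k)/P_i$.

In each slot, the BS makes *attempts* on at most $K$ distinct sources. An attempt reaches the BS with probability $p_i^S>0$. The packet then reaches its destination $\theta_i$ slots later with probability $p_i^D>0$. All these outcomes are independent. An attempt that passes both links is a *success*. When discussing one source, we drop $i$ and write $p=p_i^D$, $q=1-p$ and $\psi=\psi_p$. The function $\psi$ is convex and nonincreasing, and $\int_0^\infty\psi=1/p-1/2$.

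### A. Age of Information at the Destinations

Set $y_i(0)=z_i(0)=0$. Let $y_i(t)=z_i(t)$ if source $i$ has a success in slot $t$, and $y_i(t)=y_i(t-1)+1$ otherwise. The AoI of [1] is $h_i(t+\theta_i+1)=y_i(t)+1+\theta_i$, so the EWSAoI is
$$J=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\alpha_i\,\mathbb E[y_i(t)+1+\theta_i].$$

### B. Observable Network State at the Base Station

Policies know the network parameters and may randomize.

- An *oblivious* policy sees which of its attempts reached the BS.
- A *feedback-free* policy also sees the repeat bits. It can therefore tell whether any two receptions carried the same packet. This is the observation of [1] with infinite feedback delay.
- An *informed* policy sees all generation times so far and both outcomes of every earlier attempt.

The benchmark $J^*$ is the infimum of $J$ over informed policies.

## III. Lower Bounds on the Achievable EWSAoI

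In this section, we bound the informed optimum and then give two networks that are hard for the other classes.

For one source and $m>0$, let $A(m)$ be the larger of
$$\int_0^\infty\max\{\Pr(Z>x),\,1-x/m\}\,dx \tag{2}$$
and
$$P\Big(\frac12+\sum_{j\ge1}(1-jP/m)^+\Big)-\frac{\sigma P}2. \tag{3}$$
In particular, $A(m)\ge\max\{\mathbb EZ,m/2\}$.

**Theorem 1.** *For any network, $J^*\ge\min\frac1N\sum_i\alpha_i(A_i(m_i)+\theta_i)$, where the minimum is over*
$$m_i\ge\max\Big\{P_i,\frac1{p_i^Sp_i^D}\Big\},\qquad\sum_i\frac1{p_i^Sp_i^Dm_i}\le K. \tag{4}$$

*Proof.* Fix an informed policy. Pass to a subsequence of horizons along which the expected rate of distinct delivered packets converges for each source, and call the limit $1/m_i$. These rates satisfy (4).

Each delivered packet keeps $y+1\le x$ for at most $x$ slots. Also $y\ge z$. The time average of $\Pr(y+1>x)$ is therefore asymptotically at least the integrand of (2). Fatou's lemma gives (2), and shows that a zero rate has infinite cost.

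For (3), cut the interval from slot 1 to the last generation before $T$ at the timestamps of delivered packets. The pieces $Y$ have total length $T-O(1)$, their expected number is $T/m+o(T)$, and $\sum_t(y(t)+1)\ge\sum Y^2/2$. Each piece is a sum of gaps. With $k=\lfloor m/P\rfloor$,
$$(Y-kP)(Y-(k+1)P)\ge-P\operatorname{dist}(Y,P\mathbb Z)\ge-P\sum_{X\text{ in }Y}|X-P|.$$
Sum over the pieces and use $\mathbb E|X-P|\le\sigma P$. The mean of $y+1$ is at least $(k+\frac12)P-k(k+1)P^2/(2m)-\sigma P/2$, which is (3). ∎

This program is separable and convex in the variables $1/m_i$. By Cauchy–Schwarz it gives $J^*\ge\frac1{2NK}\big(\sum_i\sqrt{\alpha_i/(p_i^Sp_i^D)}\big)^2$. Hence $B/J^*=O(K/N)$ when weights and reliabilities are comparable.

Call a network *symmetric* if its sources share one gap law and have $\alpha_i=p_i^S=1$, $\theta_i=0$ and $p_i^D=p$.

**Proposition 2.** *Consider a symmetric network with gaps uniform on $\{n,n+1\}$, and let $\mu=K/N$. Every oblivious policy has*
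$$J\ge\frac{n-1}2+\frac{1/p-1/2}{\mu}.$$
*Every feedback-free policy has*
$$J\ge\frac n{n+1}\Big(\frac{n-1}2+n\sum_{j\ge1}\psi\big(j\mu(n+1)\big)\Big).$$

*Proof.* In both classes, attempts are independent of the forwarding outcomes. A set of $R$ attempts specified without those outcomes thus fails entirely with probability $\mathbb Eq^R\ge\psi(\mathbb ER)$.

For an oblivious policy with finite $J$, write $y(t)=t-t'+z(t')$, where $t'$ is the last success, or 0 if there is none. Since $t'$ is independent of the traffic, the time average of $\mathbb Ez(t')$ tends to $\mathbb EZ\ge(n-1)/2$. Averaged over sources and positions, a window of $\ell$ slots contains at most $\mu\ell+o(1)$ attempts. By Jensen's inequality and Fatou's lemma, the mean of $t-t'+1$ is at least $\sum_{\ell\ge0}\psi(\mu\ell)\ge(1/p-1/2)/\mu$.

For a feedback-free policy, consider the first $r$ packets of each source. They are all replaced within $(n+1)r$ slots, so they receive at most $\mu(n+1)r$ attempts per source on average. Suppose $j<k$ and none of the packets $k-j+1,\dots,k$ is delivered. Then $y\ge z+jn$ throughout the life of packet $k$, which lasts at least $n$ slots. Averaged over sources and $k\le r$, this event has probability at least $\psi(j\mu(n+1))-o(1)$ as $r\to\infty$. Sum over $j$, and add the contribution of $z$, which is at least $n(n-1)/2$ per packet. ∎

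In the next network, the BS can afford about one reception per two packets. At that spacing, the repeat bit carries no information.

**Proposition 3.** *Let $k\ge16$ and $\Delta\ge1$ be integers, and let $n=k\Delta+1$. Consider a symmetric network with $p=1$ and $D:=N/K\in[1.9n,2n]$. Let a gap equal $n+\Delta$ with probability $k^{-2}$, and $n$ otherwise. Every feedback-free policy has*
$$J\ge\frac D2+\frac n{200k}.$$

*Proof.* The attempts on a source cut the slots $0,\dots,T$ into intervals with starts $t_j$ and lengths $L_j$. Averaged over sources, there are at most $T/D+1$ intervals. Since $L^2/2=DL-D^2/2+(L-D)^2/2$, the source average of $\sum_t(y(t)+1)$ is at least $DT/2-D^2/2$ plus the source average of
$$\sum_j\Big[\frac{(L_j-D)^2}2+z(t_j)L_j\Big]. \tag{5}$$

Call an interval *regular* if its length lies in $[1.5n,3n]$. Divide time into blocks of $8kn$ slots. An irregular interval that meets $b$ blocks contributes at least $0.04n^2b$ to (5). Indeed, $|L-D|\ge0.4n$ always, and $L-D\ge bn$ if $b\ge3$. We credit $0.04n^2$ to each block it meets.

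Now fix a source and a block, starting in slot $u$, away from the ends of the horizon. Let $\mathcal F$ contain this source's traffic up to $u$, all traffic of the other sources, and all coins of the policy. The next attempt time is $\mathcal F$-measurable. If that attempt ends a regular interval, it certainly finds a new packet, so the following attempt time is also $\mathcal F$-measurable. By induction, $\mathcal F$ determines whether all intervals meeting the block are regular. When they are, it also determines the attempt times in the block.

On this event, the second half of the block contains at least $k$ attempts. Let $t$ be one of them. Condition also on the first generation time $S>u$, and put $\zeta=(t-S)\bmod n$. Consider the $8k$ gaps after $S$.

- With probability at least $1-8/k\ge1/2$, none is long. Then $z(t)=\zeta$.
- With probability at least $1/k$, exactly one is long and it is among the first $2k$. That gap ends before $t$, so $z(t)=(\zeta-\Delta)\bmod n$.

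Use the first case if $\zeta\ge\Delta$ and the second otherwise. This gives
$$\mathbb E[z(t)\mid\mathcal F]\ge\min\{\Delta/2,(n-\Delta)/k\}=\Delta/2.$$
The block's terms $z(t_j)L_j$ therefore have conditional expected sum at least $k\cdot1.5n\cdot\Delta/2\ge0.04n^2$.

Each block thus contributes at least $0.04n^2$ in expectation. Dividing by $8kn$ completes the proof. ∎

## IV. From Polling Rules to Scheduling Policies

In this section, we show that it suffices to design a rule for one source with instantaneous access to the BS.

Fix $m>0$ and integers $M\ge1$ and $1/\varepsilon\ge4$. A *polling rule* runs for an *epoch* of slots $0,\dots,H-1$. It acts only at *grid points*, the multiples of an integer $d$, where
$$d\mid H,\qquad m/M\le d\le Mm,\qquad m\le H\le Md.$$
At each grid point, it makes at most $M$ successive *polls*, which take no time. A poll reads the current packet and delivers it with probability $p$.

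An oblivious rule uses only its own coins. A feedback-free rule may also test whether polls at different grid points read the same packet. An informed rule may use the generation times so far and the outcomes of its polls.

Let $\tilde y$ be the age produced by the rule from an initial age $y_0\ge z(0)$. The rule has *spacing $m$ and cost $F$* if, under stationary traffic, it makes at most $H/(pm)$ polls in expectation and
$$\frac1H\sum_{t<H}\mathbb E\tilde y(t)\le F+\varepsilon^2\mathbb Ey_0. \tag{6}$$
Here $y_0$ may depend on the traffic, but not on the rule's coins or forwarding outcomes.

**Proposition 4.** *Let $c$ be sufficiently large in terms of $\varepsilon$ and $M$. Suppose that $p_i^Sp_i^Dm_i\ge1$ and $\sum_i1/(p_i^Sp_i^Dm_i)\le(1-3\varepsilon)K$. Call source $i$ light if $p_i^Sm_i\ge c$, and suppose each light source has a rule of spacing $m_i$ and cost $F_i$. Then there is a policy, of the same information class as the rules, under which the long-run mean of $y_i$ is at most*
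$$F_i+3\varepsilon(\mathbb EZ_i+m_i)\ \text{ for light sources},\qquad\mathbb EZ_i+\frac c{\varepsilon p_i^S}\ \text{ for the others}.$$

*Proof.* **Background service.** In every $(1/\varepsilon)$-th slot, independently draw a set of at most $K$ sources with marginals $1/(p_i^Sp_i^Dm_i)$ and schedule it. Let $y_i^\circ\ge y_i$ be the age produced by these attempts alone. The time since their last success is independent of the traffic and has mean at most $m_i/\varepsilon$. Hence
$$\limsup_t\mathbb Ey_i^\circ(t)\le\mathbb EZ_i+m_i/\varepsilon. \tag{7}$$
This settles the sources that are not light.

**Running the rules.** Take a small $\delta\le1/2$ and a large multiple $Q$ of $1/\varepsilon$. Divide time into frames of $Q$ slots. Each frame has $(1-\varepsilon)KQ$ places outside the background slots. Each light source repeats its rule in consecutive epochs, with an independent uniform offset modulo $H$. Put $w=\lfloor\delta d\rfloor$.

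When the rule wants to poll at a grid point $t$, the source requests a place from the next frame onward. If one is free, it makes one attempt per frame until the polls for $t$ are complete, each reception counting as one poll. If it is refused, or is unfinished at time $t+w$, it abandons the epoch.

For the analysis, draw in advance each poll's forwarding outcome and its geometric number of attempts. Use the same forwarding outcomes and coins in an ideal, instantaneous run of the rule.

**Comparisons.** Call an epoch *ambiguous* if a gap of length at least $d/2$ has an endpoint in one of its windows $(t,t+w]$. Suppose polls for grid points $t<t'$ actually occur at $u$ and $u'$. Their comparison can differ from the ideal one only if $(u,t']$ contains no generation while $(t,u]$ or $(t',u']$ contains one. That makes the epoch ambiguous. In other epochs, the actual run follows the ideal run until it is abandoned.

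Fix the traffic and a slot. At most $12M$ endpoints of such gaps lie within distance $H$ of the slot. Over the random offset, each lies in a window with probability at most $\delta$. The epoch containing the slot is thus ambiguous with probability at most $12M\delta$.

**Contention.** After each grid point, let the source *claim* the frames that its ideal polls would need, up to the end of the window. In an ambiguous epoch, let it claim the frames needed for $M$ polls. A source holds a place only in frames that it claims, and claims are independent across sources.

By aperiodicity, the traffic in late epochs tends to stationarity in total variation. Since offsets are uniform, the expected number of claims on a late frame is at most
$$Q\sum_{i\text{ light}}\frac1{p_i^S}\Big(\frac1{p_i^Dm_i}+\frac{12M^3\delta}{m_i}\Big)+o(1)\le(1-2\varepsilon)KQ,$$
provided $12M^3\delta\le\varepsilon$. By Chebyshev's inequality, the other sources claim all places in a given frame with probability at most $1/(\varepsilon^2Q)$. By Markov's inequality, $M$ polls overrun a window with probability at most $2QM/(p^Sw)$. For a light source, $p^Sw\ge\delta c/M-1$.

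Call an epoch *bad* if it is ambiguous or one of these two events occurs at one of its grid points. Choose $\delta$, then $Q$, then $c$, so that
$$12M\delta+\frac M{\varepsilon^2Q}+\frac{2QM^2}{\delta c/M-1}\le\varepsilon^2.$$
Given the source's traffic, the epoch containing a late slot is then bad with probability at most $\varepsilon^2$, independently of $y^\circ$.

**Age.** Start each ideal epoch from the current value of $y^\circ$. Outside bad epochs, every ideal delivery is matched within $w$ slots by a packet at least as fresh. Thus
$$y(t+w)\le w+\tilde y(t)+y^\circ(t)\mathbf 1\{t\text{ is in a bad epoch}\}.$$
Since $y^\circ$ is uniformly integrable, (6) holds up to $o(1)$ in late epochs. Combine it with (7) and $w\le\delta Mm\le\varepsilon m$. ∎

We first apply this to informed rules in the networks of Sec. III.

**Theorem 5.** *For any $p\in(0,1]$ and $\sigma>0$, we have $\rho^*(p,\sigma)\ge C(p)$, and oblivious policies cannot satisfy (1) with $\rho<3-p$. For $\sigma\le10^{-3}$,*
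$$\rho^*(1,\sigma)\ge1+\sqrt\sigma/500.$$
*All three bounds hold for each fixed $K$.*

*Proof.* Take a symmetric network with gaps in $[n,2n]$ and $N=\lfloor(1-3\varepsilon)Kp\nu n\rfloor$, where $\nu\in\{1,2\}$ and $\varepsilon$ is small. Let $d=\lfloor\varepsilon n\rfloor$ and $H=d/\varepsilon^4$. After every $\nu$-th generation in the epoch, poll at the next grid point until delivery, at most $M$ times. This informed rule has spacing $\nu n$.

Choose $M\ge\varepsilon^{-4}$, depending only on $\varepsilon$ and $p$, so that all these deliveries occur with probability at least $1-\varepsilon^4$. Failures and the first $5n$ slots contribute $O(\varepsilon n+\varepsilon^3\mathbb Ey_0)$ to the mean age. Otherwise, every $\nu$-th packet is delivered within $d$ slots. Let $Y$ be a sum of $\nu$ gaps. For large $n$, Wald's identity and Proposition 4 give
$$J^*\le\frac{\mathbb EY^2}{2\mathbb EY}+O(\varepsilon n). \tag{8}$$

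For the network of Proposition 2, take $\nu=1$. Its coefficient of variation tends to zero, and (8) is $n/2+O(\varepsilon n)$. Let $n\to\infty$ and then $\varepsilon\to0$. The two lower bounds, divided by (8), tend to $3-p$ and $C(p)$. Since $B=1$, the additive term in (1) disappears.

For the network of Proposition 3, take $\nu=2$ and $k=\lceil\sigma^{-1/2}\rceil\ge32$. Its gaps are aperiodic, with coefficient of variation at most $k^{-2}\le\sigma$. Moreover,
$$\frac{\mathbb EY^2}{2\mathbb EY}=P+\frac{\operatorname{Var}X}{2P}\le n(1+2k^{-3}).$$
Letting $\Delta\to\infty$ and then $\varepsilon\to0$ gives
$$\rho^*(1,\sigma)\ge\frac{1+1/(200k)}{1+2k^{-3}}\ge1+\frac1{400k}\ge1+\frac{\sqrt\sigma}{500}.\qquad∎$$

For the upper bounds, fix a minimizer $(m_i)$ in Theorem 1. Write $A_i=A_i(m_i)$ and $\bar m_i=m_i/(1-3\varepsilon)$. Suppose every light source has a rule of spacing $\bar m_i$ and cost at most $\rho A_i$, where $\rho\ge1$. Since $A_i\ge\max\{\mathbb EZ_i,m_i/2\}$, Proposition 4 gives
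$$J\le(\rho+O(\varepsilon))J^*+(1+c/\varepsilon)B. \tag{9}$$
By enlarging $c$, we may assume that $m_i$ is large for light sources. Rounding $d$ then changes it by a factor $1+O(\varepsilon)$.

## V. Deferred Retransmission Policy

In this section, we obtain a factor below $3$ regardless of the variance of the gaps. The rule spends half of its budget on regular probes and saves the other half until a probe finds a new packet.

> **Algorithm 1: Deferred retransmission**
> 1. Set $d=\lceil2p\bar m\rceil$. Make one poll, the *probe*, at each grid point.
> 2. Call a grid point a *detection* if its probe differs from the preceding one. Count the first grid point as a detection.
> 3. At each later detection, make $\ell$ extra polls, where $\ell$ is the number of grid steps since the previous detection.

**Theorem 6.** *For any $\eta,p_0>0$, there is $c=c(\eta,p_0)$ such that every network of Sec. II with $\min_ip_i^D\ge p_0$ has*

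1. *an oblivious policy with $J\le(3-p_0+\eta)J^*+cB$;*
2. *a feedback-free policy with $J\le(2.85+\eta)J^*+cB$.*

*Proof.* Use epochs of $M\ge1/(p_0\varepsilon^2)$ grid points.

For part 1, poll once every $d=\lceil p\bar m\rceil$ slots. The last successful poll is independent of the traffic, and the initial age survives $j$ polls with probability $q^j$. This *regular rule* has cost
$$F\le\mathbb EZ+d(1/p-1/2)\le\mathbb EZ+(1-p/2+O(\varepsilon))m. \tag{10}$$
Thus $F\le(3-p+O(\varepsilon))A$, and (9) applies.

For part 2, use the regular rule if $p\ge0.15$ and Algorithm 1 otherwise. Algorithm 1 makes at most $2H/d$ polls, so it has spacing $\bar m$.

To bound its cost, condition on the traffic and $y_0$, and measure time in units of $d$. Let $0=k_0<k_1<\cdots$ be the detections, with $\ell_j=k_j-k_{j-1}$. For $j\ge1$, the packet found at $k_j$, which we call packet $j$, was generated in $(k_j-1,k_j]$. Let $j'$ be the newest of these packets delivered so far, or 0 if there is none. Let $r_j$ be the mean of $k_j-k_{j'}$ just after the polls at $k_j$. Then $r_0=0$ and
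$$r_j=q^{\ell_j+1}\big(\ell_j+q^{\ell_j-1}r_{j-1}\big).$$
Put $r=q^2/(1-q^2)$. The AM–GM inequality gives
$$\ell q^{\ell+1}\le\sum_{b=1}^\ell q^{2b}=r(1-q^{2\ell}).$$
By induction, $r_j\le r$ on every traffic path.

Consider a grid point $t=k_j+b$ before the next detection, with $j\ge1$. Here $z(t)=b+\zeta$ with $0\le\zeta<1$. If packet $j$ has been delivered, then $\tilde y(t)=z(t)$. Otherwise,
$$\tilde y(t)-z(t)\le k_j-k_{j'}+1-\zeta+y_0\mathbf 1\{j'=0\}.$$
Packet $j$ has had at least $b+2$ polls, and packets $1,\dots,j$ together have had at least $t$. Therefore
$$\mathbb E\tilde y(t)\le z(t)+q^b\big(r+q^2(1-\zeta)\big)+q^ty_0.$$

Let $\gamma=-\ln q$. For $p\le0.15$, we have $\gamma(2-q^2)\le1.54p\le1-q^2$. Equivalently, $\gamma(r+q^2)\le q^2$. Since $q^\zeta\ge1-\gamma\zeta$, it follows that
$$\mathbb E\tilde y(t)\le z(t)+(r+q^2)q^{z(t)}+q^ty_0.$$
This also holds before $k_1$, when all probes read the same packet.

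Return to slot units. The rule has cost
$$F\le d/2+\mathbb E[Z+f(Z)],\qquad f(x)=d(r+q^2)q^{x/d},$$
where $-1\le f'\le0$. Let $I(x)$ be the integrand of (2). Then
$$\mathbb E[Z+f(Z)]\le f(0)+\int_0^\infty(1+f')I\le A+f(0)+\int_0^mf'(x)\Big(1-\frac xm\Big)dx=A+\frac1m\int_0^mf.$$
Using $d=(1+O(\varepsilon))2pm$ and $m\le2A$, we obtain
$$\frac FA\le1+2p+4\Big(\frac1{2-p}-p^2(2-p)\Big)\frac{1-e^{-\xi}}\xi+O(\varepsilon),$$
where $\xi=\gamma/(2p)\ge1/2+p/4$.

The function $(1-e^{-\xi})/\xi$ is convex and decreasing. Its chord on $[0.5,0.5375]$ bounds it by $0.787-0.089p$. Apart from $O(\varepsilon)$, the ratio is therefore at most
$$1+2p+4(0.5+0.271p-1.85p^2)(0.787-0.089p).$$
This polynomial increases on $[0,0.15]$ and is below $2.845$ at $0.15$. Apply (9). ∎

## VI. Tracking Policy

In this section, we match the lower bound $C(p)$ as $\sigma\to0$. The BS occasionally locates a generation time and then polls just after each predicted generation.

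Put $s=\sqrt\sigma$, $d=\lceil sm\rceil$ and $L=d\lceil s^{-2}\rceil$. An epoch consists of cycles of $L$ slots. The rule keeps an *anchor* $a$, initially 0. The batch size is $b=P/(pm')$, where $m'=(1+O(s))m$ is fixed in the proof.

> **Algorithm 2: One cycle starting in slot $u$, for $P\ge2d$**
> 1. Let $v$ be the first point of $a+P\mathbb Z$ at or after $u+3d$.
> 2. Starting at the last grid point not after $v-2d$, probe at consecutive grid points. Stop when a probe differs from the preceding one, or at the last grid point not after $u+4P$.
> 3. Set $a$ to the time of the last probe. Draw $V$ uniformly from $[0,1)$.
> 4. For $j\ge1$, let $t_j$ be the first grid point at or after $a+jP+d$. If $t_j$ lies in the cycle, make $\lfloor V+jb\rfloor-\lfloor V+(j-1)b\rfloor$ polls there.

**Theorem 7.** *There is an absolute constant $c_0$ with the following property. For any $\sigma,p_0>0$, there is $c=c(\sigma,p_0)$ such that every network of Sec. II with $\max_i\sigma_i\le\sigma$ and $\min_ip_i^D\ge p_0$ has a feedback-free policy satisfying*
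$$J\le\Big(\max_iC(p_i^D)+c_0\sqrt\sigma\Big)J^*+cB.$$

*Proof.* By Theorem 6, we may assume that $s$ is below a small absolute constant. Take $1/\varepsilon=\lceil1/s\rceil$. All implied constants below are absolute. Recall that $P\le m\le2A$, $d=\Theta(sm)$ and $L=\Theta(m/s)$.

Comparing the sum in $C(p)$ with the integral of $\psi$ gives $2-p\le C(p)\le3$. If $P<2d$, then $\mathbb EZ\le P=O(sm)$, and (10) gives cost $(C(p)+O(s))A$. Assume from now on that $P\ge2d$, and use Algorithm 2.

**Accuracy.** Let $S_0$ be the first generation after the cycle's first probe, and let $S_1,S_2,\dots$ be the following ones. Call the cycle *good* if the scan detects a change and
$$|S_j-S_0-jP|<d\quad\text{for all }j\le\lceil2L/P\rceil.$$
A scan can fail only if $(u+1.5P,u+3.5P]$ contains no generation. This has probability at most $\mathbb E(X-1.5P)^+/P\le\sigma^2/2$. Since $S_0$ is a stopping time, Kolmogorov's inequality bounds the probability that the displayed condition fails by $\lceil2L/P\rceil\sigma^2P^2/d^2=O(s)$. A cycle is therefore good with probability $1-O(s)$.

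In a good cycle, $S_0\in(a-d,a]$, so
$$a+jP-2d<S_j<a+jP+d\quad\text{for all }j\le\lceil2L/P\rceil. \tag{11}$$

**Number of polls.** After a good cycle, (11) shows that the next scan uses at most six probes. Any scan uses $O(1/s)$ probes. With at least $1/s$ cycles per epoch, scans use $O(1)$ probes per cycle on average, a rate of $O(s/m)$. Batches use a rate of at most $1/(pm')$. Hence some $m'=(1+O(s))m\ge m$ gives spacing $\bar m$.

**System times.** Let $\zeta=\max_jz(t_j)$ over the cycle's batches. In a good cycle, (11) gives $\zeta\le4d$. In any cycle, $\zeta\le2P+R$, where $R$ sums $(X-2P)^+$ over the gaps meeting the cycle. By stationarity,
$$\mathbb ER\le\frac{\mathbb E[(X-2P)^+(L+X)]}P\le\sigma^2(L/4+P).$$
Thus $\mathbb E\zeta\le4d+O(s)P+\mathbb ER=O(sm)$.

**Age.** Any $k$ consecutive batches contain $\lfloor kb\rfloor$ or $\lceil kb\rceil$ polls, with mean $kb$. Given the traffic, they all fail with probability $\psi(kb)$. Put $t_0=a$, and let $Y$ be the age at the start of the cycle. For $t\in[t_j,t_{j+1})$ within the cycle, counting the failed batches backward from $t$ gives
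$$\mathbb E[\tilde y(t)\mid\text{traffic},Y]\le t-t_j+P\sum_{k\ge1}\psi(kb)+2d+\zeta+\psi(jb)(4P+Y). \tag{12}$$
Before $t_0$, the age is at most $4P+Y$.

We have $t_{j+1}-t_j\le P+2d$ and $P\sum_{j\ge0}\psi(jb)\le P+m'=O(m)$. The mean age over the cycle is therefore at most
$$P\Big(\frac12+\sum_{k\ge1}\psi(kb)\Big)+O(s)(m+\mathbb EY).$$
At the end of a cycle, $j\ge L/(2P)$, so $\psi(jb)=O(s)\le1/2$. By (12), the next cycle starts with expected age at most $O(m)+\mathbb EY/2$. With $1/\varepsilon^2$ cycles per epoch, (6) holds with
$$F=P\Big(\frac12+\sum_{k\ge1}\psi(kb)\Big)+O(sm). \tag{13}$$
The required $M$ depends only on $s$ and $p_0$.

**Comparison with the benchmark.** Write $\mathcal T_x(f)=f(0)/2+\sum_{k\ge1}f(kx)$. Then $x\mathcal T_x(f)$ is the integral of the interpolation of $f$ with mesh $x$. For convex $f$, refining the mesh gives $\mathcal T_{x/j}(f)\le j\mathcal T_x(f)$ for integers $j\ge1$.

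Let $\phi(t)=\psi(t/p)$, $\Lambda(t)=(1-t)^+$ and $e_j=\phi(j-1)-2\phi(j)+\phi(j+1)\ge0$. The interpolation of $\phi$ at the integers is $\sum_{j\ge1}je_j\Lambda(t/j)$. It dominates $\phi$, and integrating it shows that $\sum_jj^2e_j=C(p)$. Consequently,
$$\mathcal T_x(\phi)\le\sum_jje_j\mathcal T_{x/j}(\Lambda)\le C(p)\mathcal T_x(\Lambda).$$
The main term of (13) is $P\mathcal T_{P/m'}(\phi)$. Moreover,
$$P\mathcal T_{P/m'}(\Lambda)\le P\mathcal T_{P/m}(\Lambda)+m'(m'/m-1)\le A+O(sm).$$
The first inequality follows by comparing the terms with $k\le m'/P$, and the second is (3). Hence $F\le(C(p)+O(s))A$, and (9) completes the proof. ∎

## VII. Final Remarks

For bounded aperiodic renewal traffic, and up to the additive term in (1), we have shown that
$$C(p)\le\rho^*(p,\sigma)\le\min\{3-p,\ 2.85,\ C(p)+c_0\sqrt\sigma\}.$$
At $p=0.8$, the forwarding reliability in most simulations of [1], the optimal factor tends to about $1.375$ as $\sigma\to0$. Without the repeat bits, it stays at $2.2$. Even with lossless forwarding, hidden timestamps cost a relative $\Theta(\sqrt\sigma)$ in the worst case.

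Unlike the guarantee of [1], ours exclude lattice traffic, such as exactly periodic sources, and carry an additive constant that our proof makes large. They also do not determine the ratio of the Max-Weight Policy itself. Open problems include removing these restrictions, finding the exact order of $\rho^*(p,\sigma)-C(p)$ for $p<1$, and locating $\sup_{p,\sigma}\rho^*(p,\sigma)$ within $[2.16,2.85]$.
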